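# Uncovered Triangles and the Worst Case of Hypergraph Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximal cliques of a projected graph are exactly the maximal hyperedges of the underlying hypergraph unless some three hyperedges form an *uncovered triangle*. We ask how many errors $t$ uncovered triangles can cause, with no restriction on the number of nodes, the number of hyperedges, or their sizes.

We show that the worst case $f(t)$ satisfies $\log f(t)=\Theta\big(2^{(6t)^{1/3}}t^{-1/6}\big)$, and we find the leading constant for almost all $t$. For all large $m$ we obtain the exact value $f\big(\binom m3\big)=\lambda(m)$, the number of maximal intersecting families on $m$ points. We also show that the number of maximal cliques is linear in the number of hyperedges if each hyperedge lies in boundedly many uncovered triangles. A corollary is a sharp bound on the majority closure of a set of binary vectors.

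## 1 Introduction

Data about groups is often stored as a graph, in which two nodes are joined when they share a group. The simplest way to recover the groups is to list the maximal cliques of this graph. Wang and Kleinberg [1, 2] build their reconstruction method on that list and trace its mistakes to two patterns:

- **Nested hyperedges (Error I):** one hyperedge lies inside another.
- **Uncovered triangles (Error II):** no hyperedge contains all the pairwise intersections of some three hyperedges.

The first pattern costs one error per nested hyperedge. This paper determines the worst-case cost of the second.

**The challenge.** Uncovered triangles can combine to create far more false cliques than there are triangles. It is not hard to confine the errors to the hyperedges that take part in triangles. However, $t$ triangles can involve $3t$ hyperedges, so this only gives a bound doubly exponential in $t$. We need to show that spreading the triangles out never helps: the worst case packs them onto about $(6t)^{1/3}$ hyperedges.

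**Previous work.** The case $t=0$ is Gilmore's criterion for conformality (see [3] and [2, Theorem 2]). At the other extreme, [2, Theorem 3] relates the maximal cliques produced by $m$ hyperedges to maximal intersecting families, whose number $\lambda(m)$ is doubly exponential in $m$ [4]. That bound depends on the size of the hypergraph, however close to conformal it is. We know of no earlier bound in terms of the number of violations of Gilmore's criterion.

**Our approach.** We encode the part of a false clique inside a hyperedge $Z$ using only the uncovered triangles through $Z$. We then repeatedly remove hyperedges with a short encoding. If there are at most $\binom m3$ triangles, at most $m$ hyperedges survive, and we count intersecting families on those.

**Contributions.**

- We determine the maximum number of errors exactly when $t=\binom m3$ and $m$ is large, with a stability statement.
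- We determine the order of its logarithm for all large $t$, and the leading constant for almost all $t$.
- We give a local condition under which the number of maximal cliques is linear in the number of hyperedges, a behavior observed empirically in [1].

## 2 Preliminaries

**Hypergraph.** A hypergraph $\mathcal H=(V,\mathcal E)$ is finite, its hyperedges are distinct and nonempty, and every node lies in a hyperedge. We write $\mathcal E'$ for the set of inclusion-maximal hyperedges.

**Projected Graph.** Two nodes are adjacent in the projection $G$ if some hyperedge contains both. The set of maximal cliques of $G$ is $\mathcal M$.

**Uncovered Triangles.** For a set $T$ of three hyperedges, let $\operatorname{med}(T)$ be the set of nodes lying in at least two of them. The triple $T$ is *covered* if some hyperedge contains $\operatorname{med}(T)$. Otherwise it is an *uncovered triangle*. Let $t(\mathcal H)$ count the uncovered triangles, and let $\mathcal B$ be the set of hyperedges occurring in them. Thus $|\mathcal B|\le 3t(\mathcal H)$.

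**Intersecting Families.** A family of nonempty sets is *intersecting* if any two members meet. Let $\lambda(n)$ count the maximal intersecting families on $[n]=\{1,\dots,n\}$. Among them are the $n$ *stars* $\{S: i\in S\}$. Let $\psi(n)$ count the upward-closed families on $[n]$. With logarithms to base 2, we use the estimates of Kleitman [5] and of Brouwer, Mills, Mills and Verbeek [4]:
$$\log\psi(n)\sim\binom n{\lfloor n/2\rfloor},\qquad \log\lambda(n)\sim\frac{2^n}{\sqrt{2\pi n}}. \tag{1}$$

## 3 Problem Definition

- A **false clique** is a member of $\mathcal M\setminus\mathcal E'$. Equivalently, it is a maximal clique contained in no hyperedge. Their number is $\sigma(\mathcal H)$.
- A **missed hyperedge** is a member of $\mathcal E'\setminus\mathcal M$.
- The **error count** is $\operatorname{err}(\mathcal H)=|\mathcal M\setminus\mathcal E'|+|\mathcal E'\setminus\mathcal M|$. This is the numerator of the Error II rate in [1, Table 1].
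- Our **goal** is to determine
$$f(t)=\sup\{\operatorname{err}(\mathcal H): t(\mathcal H)\le t\}.$$

## 4 Extremal Analysis

We address two questions. **Q1.** How many errors can a given total number of uncovered triangles cause? **Q2.** What changes if we only limit the number of triangles through each hyperedge? All proofs are in the Appendix.

**Theorem 1.** *There is an $m_0$ such that, for $m\ge m_0$, every hypergraph with $t(\mathcal H)\le\binom m3$ satisfies*
$$\sigma(\mathcal H)\le\lambda(m)-m,\qquad \operatorname{err}(\mathcal H)\le\lambda(m).$$
*Both bounds are attained, so $f\big(\binom m3\big)=\lambda(m)$. Moreover, unless the uncovered triangles are exactly the triples of some $m$ hyperedges,*
$$\operatorname{err}(\mathcal H)\le\lambda(m)^{3/4+o(1)}.$$

Here and below, $o(1)$ tends to zero as $m\to\infty$, uniformly in $\mathcal H$. Any $m$ hyperedges form at most $\binom m3$ triangles. Theorem 1 says that their worst case cannot be exceeded by spending the same number of triangles on any number of hyperedges.

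Between consecutive binomial coefficients, $\log f$ behaves like a staircase.

**Theorem 2.** *Given $t$, let $m$ be least with $\binom m3\ge t$, and put $j=\binom m3-t$. For large $t$ we have $\lambda(m-1)\le f(t)\le\lambda(m)$, and hence*
$$\log f(t)=\Theta\big(2^{(6t)^{1/3}}\,t^{-1/6}\big).$$
*As $t\to\infty$ along a sequence, the ratio $\log f(t)/\log\lambda(m)$ tends to $3/4$ if $j=1$ throughout. It tends to $1/2$ if and only if $j\to\infty$.*

Since $\log\lambda(m-1)\sim\frac12\log\lambda(m)$, almost all triangles added after the first $\binom{m-1}3$ have no first-order effect on $\log f$. The last few double it.

For Q2, let $g(D)$ be the supremum of $|\mathcal M|/|\mathcal E|$ over hypergraphs in which each hyperedge lies in at most $D$ uncovered triangles.

**Theorem 3.** *For $D\ge1$, every such hypergraph satisfies*
$$\sigma(\mathcal H)\le|\mathcal B|\cdot 2^{6D^2 2^{\sqrt{2D}}}.$$
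*Moreover, $\log\log g(D)=\sqrt{2D}+O(\log D)$ as $D\to\infty$.*

This bound allows arbitrarily large hyperedges and node degrees.

Theorem 1 also has a consequence outside reconstruction.

**Corollary 4.** *Let $m\ge m_0$ and $X\subseteq\{0,1\}^n$. Suppose at most $\binom m3$ three-element subsets of $X$ have their coordinatewise majority outside $X$. Then the closure of $X$ under majority has at most $|X|+\lambda(m)-m$ elements. The bound is attained for suitable $n$ and $X$.*

**Summary.** The total number of uncovered triangles bounds the number of errors, and the number per hyperedge bounds the errors per hyperedge. The two worst cases are doubly exponential in a cube root and a square root, respectively.

## 5 Counting Framework

### 5.1 Overview

For $Z\in\mathcal B$ and $R\subseteq\mathcal B$, the *link of $Z$ in $R$* is the graph on $R\setminus\{Z\}$ that joins $A$ and $B$ when $\{Z,A,B\}$ is an uncovered triangle. Let $\kappa(L)$ count the cliques of a graph $L$, including the empty one.

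The upper bound takes three steps:

1. Describe false cliques by cliques of links (Sec. 5.2).
2. Remove hyperedges whose links have few cliques, leaving a small *core* (Sec. 5.3).
3. Count the possibilities inside the core (Sec. 5.4).

### 5.2 Minimum Covers

Fix a false clique $C$. A hyperedge $A$ is *$C$-maximal* if no hyperedge $B$ satisfies $A\cap C\subsetneq B\cap C$.

**Lemma 1.** *Let $Z$ be a hyperedge and $P\subseteq Z$. For each $v\in C\setminus Z$ there is a set $K_v$ of $C$-maximal hyperedges such that:*

1. *each member of $K_v$ contains $v$ and meets $C\cap P$;*
2. *$K_v$ covers $C\cap P$;*
3. *any two members of $K_v$ form an uncovered triangle with $Z$.*

*These sets satisfy*
$$C\cap P=P\cap\bigcap_{v\in C\setminus Z}\ \bigcup_{A\in K_v}A. \tag{2}$$

So $C\cap P$ is determined by the set of distinct $K_v$'s, however many nodes $C$ has. The lemma also confines all errors to $\mathcal B$.

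**Lemma 2.** *If $Z$ is $C$-maximal and $P=Z$, then every $K_v$ has at least two members. Consequently, every $C$-maximal hyperedge and every missed hyperedge lies in $\mathcal B$. Any subset of $C$ contained in a hyperedge is contained in a member of $\mathcal B$.*

### 5.3 Peeling

Let $\mathcal F$ be a family of nonempty subsets of a set $R$. Let $\mu(\mathcal F)$ count its maximal intersecting subfamilies, with $\mu(\emptyset)=1$. Each such subfamily extends to a maximal intersecting family on any ground set containing $R$, and is recovered by intersecting the extension with $\mathcal F$. Thus
$$\mu(\mathcal F)\le\lambda(n)\quad\text{if } n\ge\max(|R|,1). \tag{3}$$

We say that $\mathcal F$ *closes* a triple $T\subseteq R$ if some $w(T)\in R$ belongs to every $S\in\mathcal F$ with $|S\cap T|\ge2$.

**Lemma 3.** *Suppose $\mathcal B\neq\emptyset$. Let $Z_1,\dots,Z_p\in\mathcal B$ be distinct, and let $L_i$ be the link of $Z_i$ in $\mathcal B\setminus\{Z_1,\dots,Z_{i-1}\}$. Put $R=\mathcal B\setminus\{Z_1,\dots,Z_p\}$, and let $\mathcal T$ be the set of covered triples in $R$. Then*
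$$\sigma(\mathcal H)\le 2^{\sum_i\kappa(L_i)}\cdot|\mathcal B|^{|\mathcal T|}\cdot\max_{\mathcal F}\mu(\mathcal F),$$
*where $\mathcal F$ ranges over families of nonempty subsets of $R$ that close every triple of $\mathcal T$.*

We will peel as long as some link has at most $2^m/m^5$ cliques. The next lemma bounds what remains.

**Lemma 4.** *Let $m$ be large and $t(\mathcal H)\le\binom m3$. If $R\subseteq\mathcal B$ and the link in $R$ of every $Z\in R$ has more than $2^m/m^5$ cliques, then $|R|\le m$.*

### 5.4 Covered Triples in the Core

A single covered triple in the core already removes a constant fraction of the exponent.

**Lemma 5.** *Let $\mathcal F$ be a family of nonempty subsets of an $m$-element set $R$.*

*(a) If $\mathcal F$ closes a triple, then $\mu(\mathcal F)\le\lambda(m)^{3/4+o(1)}$.*

*(b) For fixed $k\ge2$, if $\mathcal F$ closes more than $6(k-1)^3$ triples, then $\mu(\mathcal F)\le\lambda(m)^{1/2+(3/4)^k+o(1)}$.*

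## 6 Additional Related Work

**Reconstruction from Projections** has been studied through a Bayesian model [6] and through recovery thresholds for random hypergraphs [7, 8]. Our bounds assume no distribution.

**Conformality** is dual to the Helly property [3]. Recent work addresses the recognition of conformal hypergraphs and their variants [9, 10]. It does not count violations.

**Counting Cliques** supplies several of our tools. Representing a node by the hyperedges containing it is the device behind [2, Theorem 3]. Identity (2) is related to the neighborhood unions of boolean-width [11]. Counting cliques along a degeneracy order is standard [12]. The separators in Appendix A.4 resemble Yannakakis's clique–stable set separators [13]. Our lower bounds adapt constructions from [1, 4].

## 7 Conclusion

We have given a sharp quantitative form of Gilmore's criterion: for large $m$, a budget of $\binom m3$ uncovered triangles permits exactly $\lambda(m)$ errors. Three points remain open. We have not computed $m_0$, and the exact bound may hold for every $m\ge3$. We have not determined the constant in Theorem 2 for fixed $j\ge2$. Finally, we know $g(D)$ only on the doubly logarithmic scale.

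## A Proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $Y=C\cap P$. Since $C$ is a clique, the hyperedges containing $v$ cover $Y$. Let $K_v$ be a cover of $Y$ by as few of them as possible. Replace each member by a $C$-maximal hyperedge containing its intersection with $C$. The result is still a minimum cover by hyperedges containing $v$, so properties 1 and 2 hold.

Let $A,B\in K_v$ be distinct. Neither equals $Z$, because $v\notin Z$. A hyperedge containing $\operatorname{med}(\{Z,A,B\})$ would contain $v\in A\cap B$. It would also contain $Y\cap(A\cup B)$, since $Y\subseteq Z$. It could therefore replace both $A$ and $B$, contradicting minimality. This proves property 3.

Property 2 shows that the left side of (2) is contained in the right side. A node $u$ of the right side shares a hyperedge with each $v\in C\setminus Z$, and it shares $Z$ with each node of $C\cap Z$. Since $C$ is a maximal clique, $u\in C$. ∎

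*Proof of Lemma 2.* Let $Z$ be $C$-maximal. The set $C\setminus Z$ is nonempty because $C$ is false. If $|K_v|\le1$ for some $v\in C\setminus Z$, then a hyperedge contains $(C\cap Z)\cup\{v\}$, contradicting the choice of $Z$. Hence $|K_v|\ge2$, and property 3 gives $Z\in\mathcal B$.

A subset of $C$ contained in a hyperedge is contained in a $C$-maximal one, and so in a member of $\mathcal B$.

A missed hyperedge $E$ is a proper subset of some maximal clique $C'$. Since $E$ is inclusion-maximal, $C'$ is false and $E$ is $C'$-maximal. Thus $E\in\mathcal B$. ∎

### A.2 Proof of Lemma 3

To each false clique $C$ we assign a *record* with two parts.

**The peeled nodes.** The first part is $X=C\cap(Z_1\cup\dots\cup Z_p)$. Apply Lemma 1 to $Z_i$ and $P_i=Z_i\setminus(Z_1\cup\dots\cup Z_{i-1})$. Members of $K_v$ lie in $\mathcal B$ by Lemma 2. They meet $P_i$, so they differ from $Z_1,\dots,Z_{i-1}$. They contain $v$, so they differ from $Z_i$. By property 3, each $K_v$ is thus a clique of $L_i$.

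By (2), a set of cliques of $L_i$ determines $C\cap P_i$. Hence $X$ takes at most $2^{\sum_i\kappa(L_i)}$ values.

**The covered triples.** The second part gives, for each $T\in\mathcal T$, a hyperedge $W_T\in\mathcal B$ containing $C\cap\operatorname{med}(T)$. It exists by Lemma 2. There are at most $|\mathcal B|^{|\mathcal T|}$ choices.

**Cliques with a given record.** Fix a record. Let $U$ be the set of nodes that

- lie in some member of $R$ and in no $Z_i$,
- are adjacent to every node of $X$, and
- lie in none of the sets $\operatorname{med}(T)\setminus W_T$.

For $u\in U$, let $s(u)=\{A\in R:u\in A\}$, and put $\mathcal F=\{s(u):u\in U\}$.

This family closes each $T\in\mathcal T$. If $W_T\in R$, take $w(T)=W_T$. Otherwise $W_T$ is one of the $Z_i$, so $U$ is disjoint from $\operatorname{med}(T)$ and any $w(T)$ works.

Let $C$ have this record. Then $C\setminus X\subseteq U$. By Lemma 2, any two nodes of $C\setminus X$ share a member of $\mathcal B$, which must lie in $R$. So $\mathcal I_C=\{s(u):u\in C\setminus X\}$ is intersecting.

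If $u\in U$ and $s(u)$ meets every member of $\mathcal I_C$, then $C\cup\{u\}$ is a clique, so $u\in C$. It follows that $\mathcal I_C$ is a maximal intersecting subfamily of $\mathcal F$ and that
$$C=X\cup\{u\in U:s(u)\in\mathcal I_C\}.$$
At most $\mu(\mathcal F)$ false cliques therefore share the record. ∎

### A.3 Proof of Lemma 4

Consider a graph $L$ with $n$ vertices and $e$ edges. Every nonempty subgraph has a vertex of degree at most $\sqrt{2e}$. Delete such vertices one at a time, and count each nonempty clique at its first deleted vertex. This gives
$$\kappa(L)\le1+n\,2^{\sqrt{2e}}. \tag{4}$$

**The core has size at most $m+O(\log m)$.** Let $e(Z)$ count the edges in the link of $Z$ in $R$. Both $|R|$ and $\sum_{Z\in R}e(Z)$ are at most $3\binom m3\le m^3/2$. By (4),
$$2^m/m^5<m^3\,2^{\sqrt{2e(Z)}},$$
so $2e(Z)>(m-8\log m)^2$. Summing over $Z$ gives
$$|R|\le\frac{m^3}{(m-8\log m)^2}=m+O(\log m).$$

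**Each link is nearly complete.** Take a maximal matching of non-edges in the link of $Z$, with $\nu$ pairs. A clique contains at most one vertex of each pair, so
$$2^m/m^5<2^{|R|}(3/4)^\nu.$$
Hence $\nu=O(\log m)$. The set $N_Z$ of matched vertices has size at most $h=O(\log m)$, and it meets every non-edge of the link.

**Few triples are covered.** Draw an arc from each $Z\in R$ to every member of $N_Z$. In a covered triple of $R$, each of the three members has an arc to another member. Choose one such arc per member. The chosen arcs form either a 3-cycle or a 2-cycle with an arc entering it. In both cases they contain a directed path through all three members.

There are at most $|R|h^2$ directed paths with two arcs. So $R$ has $O(m\log^2m)$ covered triples. If $|R|\ge m+1$, it has at least $\binom{m+1}3-\binom m3=\binom m2$ covered triples, a contradiction for large $m$. ∎

### A.4 Proof of Lemma 5

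A *split* of a nonempty set $J\subseteq R$ is an unordered partition of $J$ into two parts, one of which may be empty. A set $\Sigma$ of splits is a *separator* if, for all disjoint $S,S'\in\mathcal F$, some split in $\Sigma$ has $S\cap J$ in one part and $S'\cap J$ in the other. Its *density* is $|\Sigma|/2^{|J|-1}$.

**Lemma 6.** *If $\mathcal F$ has a separator of density $\delta$ on a set $J$ of bounded size, then $\mu(\mathcal F)\le\lambda(m)^{\delta+o(1)}$.*

*Proof.* Designate one part $P$ of each split in $\Sigma$. For a maximal intersecting subfamily $\mathcal I$ of $\mathcal F$, define the upward-closed family
$$\mathcal U_P(\mathcal I)=\{Y\subseteq R\setminus J:\ P\cup Y\text{ contains a member of }\mathcal I\}.$$

We claim that these families determine $\mathcal I$. If $\mathcal I\ne\mathcal I'$, maximality gives disjoint sets $S\in\mathcal I$ and $S'\in\mathcal I'$. After exchanging the roles of $\mathcal I$ and $\mathcal I'$ if necessary, some designated $P$ contains $S\cap J$ and is disjoint from $S'$.

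Then $S\setminus J\in\mathcal U_P(\mathcal I)$. But $P\cup(S\setminus J)$ is disjoint from $S'$, so it contains no member of $\mathcal I'$. Thus $S\setminus J\notin\mathcal U_P(\mathcal I')$, proving the claim.

Hence $\mu(\mathcal F)\le\psi(m-|J|)^{|\Sigma|}$. By (1), $\log\psi(m-|J|)\sim2^{1-|J|}\log\lambda(m)$. ∎

We now construct separators. Fix a choice of $w(T)$ for every closed triple $T$.

Suppose first that $w(T)\notin T$ for some $T$, and put $J=T\cup\{w(T)\}$. Of two disjoint members of $\mathcal F$, one omits $w(T)$. Its intersection with $J$ is then empty or a single element of $T$. The four splits having one of these sets as a part form a separator of density $1/2$. This gives both (a) and (b).

We may now assume $w(T)\in T$ for every closed triple. A split *violates* $T$ if it separates $w(T)$ from both other elements of $T$. A uniformly random split does so with probability $1/4$.

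Given disjoint $S,S'\in\mathcal F$, color $S$ red and $S'$ blue, and leave the other elements uncolored. We need to extend the coloring of $J$ to a split in $\Sigma$. Two facts help:

- **(i)** A triple that is already fully colored is not violated, because $\mathcal F$ closes it.
- **(ii)** Whatever colors two elements of a triple have, the third can be colored so that the triple is not violated.

**Part (a).** By (i) and (ii), the splits of $J=T$ that do not violate $T$ form a separator. Its density is $3/4$.

**Part (b).** By the sunflower lemma [14], any family of more than $6(k-1)^3$ triples contains $k$ triples whose pairwise intersections all equal one set $N$. Let $J$ be their union, and let $\Sigma_0$ consist of the splits of $J$ that violate none of them.

The triples are disjoint outside $N$. So if $N$ is fully colored, (i) and (ii) extend the coloring to a split in $\Sigma_0$. There are three cases.

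- **$N=\emptyset$.** Then $\Sigma_0$ is a separator of density $(3/4)^k$.

- **$N=\{x\}$.** Again $\Sigma_0$ has density $(3/4)^k$. Fix $y\in J\setminus\{x\}$ and add all splits that put $x$ and $y$ together. These handle every coloring that leaves $x$ uncolored. The density is at most $1/2+(3/4)^k$.

- **$N=\{x,y\}$.** A split puts $x$ and $y$ in one of two positions, together or apart. A triple with $w(T)\notin N$ can be violated only in the first, and a triple with $w(T)\in N$ only in the second. Choose a position in which at least $k/2$ triples can be violated. Conditional on that position, they are violated independently, each with probability $1/2$. Add to $\Sigma_0$ all splits in the other position. These handle every coloring that leaves $x$ or $y$ uncolored. The density is at most $1/2+2^{-k/2-1}\le1/2+(3/4)^k$.

Lemma 6 completes the proof. ∎

### A.5 Proof of Theorem 1

**Upper bound.** If $\mathcal B=\emptyset$, there are no errors by Lemma 2. Otherwise start from $\mathcal B$, and repeatedly remove a hyperedge whose link in the current set has at most $2^m/m^5$ cliques. Let $R$ be the set that remains. By Lemma 4, $|R|\le m$.

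In the notation of Lemma 3,
$$\sum_i\kappa(L_i)\le\frac{2^m}{m^2},\qquad |\mathcal T|\log|\mathcal B|=O(m^3\log m).$$
Both quantities are $o(\log\lambda(m))$ by (1). There are at most $|\mathcal B|\le m^3$ missed hyperedges by Lemma 2. Therefore
$$\operatorname{err}(\mathcal H)\le\lambda(m)^{o(1)}\max_{\mathcal F}\mu(\mathcal F). \tag{5}$$

If $|R|\le m-1$, then (3) and (1) give $\operatorname{err}(\mathcal H)\le\lambda(m)^{1/2+o(1)}$. If $|R|=m$ and $\mathcal T\neq\emptyset$, then Lemma 5(a) gives $\operatorname{err}(\mathcal H)\le\lambda(m)^{3/4+o(1)}$. Both bounds are below $\lambda(m)-m$ for large $m$.

In the remaining case, $|R|=m$ and all $\binom m3$ triples of $R$ are uncovered. There can be no other uncovered triangles, so $\mathcal B=R$. This proves the stability statement.

In this case $p=0$ and $\mathcal T=\emptyset$, so Appendix A.2 has a single record and the map $C\mapsto\mathcal I_C$ is injective. The members of $\mathcal I_C$ have no common element, since no hyperedge contains $C$. The extension of $\mathcal I_C$ used in (3) is therefore not a star, and $\sigma(\mathcal H)\le\lambda(m)-m$. At most $|\mathcal B|=m$ hyperedges are missed, so $\operatorname{err}(\mathcal H)\le\lambda(m)$.

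**Lower bound.** For $m\ge3$, let $\mathcal H_m$ have as nodes the subsets of $[m]$ of size at least two, with hyperedges $E_i=\{S:i\in S\}$ for $i\in[m]$. No hyperedge contains another, and $t(\mathcal H_m)\le\binom m3$. Two nodes are adjacent exactly when they intersect.

A maximal intersecting family on $[m]$ that is not a star has no singleton member and no common element. It is therefore a false clique, so $\sigma(\mathcal H_m)\ge\lambda(m)-m$. Each $E_i$ is missed, since the node $[m]\setminus\{i\}$ is adjacent to all of its nodes. Hence $\operatorname{err}(\mathcal H_m)\ge\lambda(m)$. ∎

### A.6 Proof of Theorem 2

The bounds $\lambda(m-1)\le f(t)\le\lambda(m)$ follow from Theorem 1 and the monotonicity of $f$. Since $m=(6t)^{1/3}+O(1)$, estimate (1) gives the order of $\log f(t)$. It also shows that the ratio $\log f(t)/\log\lambda(m)$ is at least $1/2-o(1)$.

**Upper bounds on the ratio.** For $j\ge1$, the stability statement of Theorem 1 gives $3/4+o(1)$.

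Suppose $j\to\infty$, and peel as in Appendix A.5. If $|R|\le m-1$, we have the exponent $1/2+o(1)$ as before. If $|R|=m$, then $|\mathcal T|\ge j$. For each fixed $k$, (5) and Lemma 5(b) then give the exponent $1/2+(3/4)^k+o(1)$. Since $k$ is arbitrary, the ratio tends to $1/2$.

**Lower bounds for fixed $j$.** Consider the sets $S\subseteq[m-1]$ of size $\lceil m/2\rceil$. Their number is asymptotic to $\log\lambda(m)$. Keep $S$ if it does not separate $1$ from $2$, or if it separates $1$ from none of $3,\dots,j+2$. The number of sets kept is
$$q=\big(\tfrac12+2^{-j-1}+o(1)\big)\log\lambda(m).$$

Take these sets and their complements in $[m]$ as nodes, and let $E_i$ consist of the nodes containing $i$. For large $m$ the $E_i$ are distinct. The rule for keeping a set is invariant under complementation, so $E_2\cap E_i\subseteq E_1$ for $3\le i\le j+2$. The $j$ triples $\{E_1,E_2,E_i\}$ are thus covered by $E_1$, leaving at most $\binom m3-j=t$ uncovered triangles.

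Any two kept sets intersect because $2\lceil m/2\rceil>m-1$. Any two complements share $m$. A kept set is disjoint from the complement of a kept set only when the two kept sets are equal. The projection is therefore a complete graph on $2q$ nodes minus a perfect matching. It has $2^q$ maximal cliques, so $f(t)\ge2^q-m$.

The ratio is thus at least $1/2+2^{-j-1}-o(1)$. For $j=1$ this matches the upper bound. If $j\not\to\infty$, then $j$ is constant along a subsequence, and the ratio does not tend to $1/2$. ∎

### A.7 Proof of Theorem 3

For a false clique $C$, choose a $C$-maximal hyperedge $Z$, which lies in $\mathcal B$. Let $\Gamma(Z)$ consist of $Z$ and the hyperedges sharing an uncovered triangle with it. Then $|\Gamma(Z)|\le2D+1$.

By Lemmas 1 and 2, each $v\in C\setminus Z$ lies in a $C$-maximal member of $\Gamma(Z)$. Hence $C$ is the union of the sets $C\cap A$ over the $C$-maximal $A\in\Gamma(Z)$.

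For each such $A$, identity (2) and Lemma 2 describe $C\cap A$ by a nonempty set of cliques of size at least two in the link of $A$ in $\mathcal B$. This link has at most $D$ edges and at most $2D$ non-isolated vertices. By (4), it has at most $2D\,2^{\sqrt{2D}}$ such cliques.

Record $Z$, this set of cliques for each $C$-maximal $A\in\Gamma(Z)$, and the empty set for every other $A\in\Gamma(Z)$. The record determines $C$, so
$$\sigma(\mathcal H)\le|\mathcal B|\cdot2^{(2D+1)\,2D\,2^{\sqrt{2D}}}\le|\mathcal B|\cdot2^{6D^22^{\sqrt{2D}}}.$$
Since $|\mathcal M|\le|\mathcal E|+\sigma(\mathcal H)$, we obtain $\log\log g(D)\le\sqrt{2D}+O(\log D)$.

For the lower bound, take the largest $m$ with $\binom{m-1}2\le D$, so that $m=\sqrt{2D}+O(1)$. Each hyperedge of $\mathcal H_m$ lies in at most $D$ uncovered triangles. Thus $g(D)\ge(\lambda(m)-m)/m$, and (1) gives $\log\log g(D)\ge\sqrt{2D}-O(\log D)$. ∎

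### A.8 Proof of Corollary 4

For $x\in\{0,1\}^n$, put $E_x=\{(i,x_i):i\in[n]\}$. Let $\mathcal H$ have the hyperedges $E_x$ for $x\in X$. Since $\operatorname{med}(\{E_x,E_y,E_z\})=E_{\operatorname{maj}(x,y,z)}$, we have $t(\mathcal H)\le\binom m3$.

On any two coordinates, a majority of three vectors agrees with one of the three. By induction, every vector $y$ in the closure agrees on any two coordinates with some member of $X$. So $E_y$ is a clique of the projection. It is maximal because $(i,0)$ and $(i,1)$ are never adjacent, and it is false if $y\notin X$. Theorem 1 gives the bound.

For equality, let $X$ consist of the truth tables of the $m$ coordinate functions on $\{0,1\}^m$. Their majority closure is the set of self-dual monotone Boolean functions [15]. These are the indicator functions of the maximal intersecting families on $[m]$, so there are $\lambda(m)$ of them. ∎
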